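# Sharp error bounds for sparse likelihood approximations in hidden Markov models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hidden Markov models (HMMs) with high-dimensional latent variables can be fitted quickly once the log-likelihood is replaced by an approximation with a sparse Hessian. For the banded forward algorithm with $T$ observations and bandwidth $k$, Fischer (2026) bounded the error by $TC\rho^k$ for some $\rho<1$, assuming a compact latent space and densities bounded above and below.

We remove both assumptions and determine the worst-case error up to a factor of 8. For a homogeneous chain with positive transition probabilities, its exact order is $(T/k)\rho_*^k$, where $\rho_*$ is the maximum cycle mean of an explicit matrix indexed by pairs of states. The lower bound holds for every approximation with the same sparsity pattern. We also find, to leading order, the fewest non-zero Hessian blocks that any accurate approximation can have. A sliding version of the algorithm attains this number and doubles the error exponent at equal Hessian bandwidth. Finally, we carry the rate over to the gradient, the Hessian, the posterior mode and the Laplace approximation.

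**Keywords:** Markov-switching models, forward algorithm, Birkhoff coefficient, minimax approximation, Laplace approximation

## 1 Introduction

Hidden Markov models are increasingly combined with latent Gaussian variables that represent spatial effects, trends or measurement error. The Laplace approximation integrates out such variables efficiently if the Hessian of the log-likelihood is sparse (Kristensen et al., 2016), but summing over the hidden states makes it dense. The banded forward algorithm of Fischer (2026) restores sparsity by restarting the forward recursion in blocks of length $k$. Theorem 1 of that paper bounds the resulting error by $TC\rho^k$. It assumes a compact parameter and latent space, a uniformly ergodic chain, and state-dependent densities with values in $[m,M]\subset(0,\infty)$. The later work of Fischer, McClintock and Kristensen (2026) relies on the same guarantee.

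This guarantee excludes Gaussian densities on the real line, and its rate tends to one as $M/m$ grows. It does not show whether the bound or the algorithm can be improved. Nor does it cover the derivatives from which the Laplace approximation is computed.

The theory of filter stability gives partial answers. Le Gland and Mevel (2000) proved forgetting for primitive transition matrices. For positive matrices, the contraction coefficient of Birkhoff (1957) gives a rate that is free of the densities (Atar and Zeitouni, 1997). This coefficient is optimal for a single step; Cohen and Fausti (2023) and Kritchevski (2025) give recent accounts. Over many steps, however, its powers can be far too pessimistic. Rates for typical data are governed by Lyapunov exponents (Collet and Leonardi, 2014), but these do not control a supremum over latent variables. Derivatives with respect to a fixed number of parameters were studied by Bickel, Ritov and Rydén (2002), Aicher et al. (2019) and Tadić and Doucet (2020).

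In this paper, we compute exactly how much memory the forward recursion can retain when the densities are arbitrary. The answer is a maximum of products of $2\times2$ association coefficients. It gives matching upper and lower error bounds, and it identifies the best rate in Fischer's theorem that is valid for all $m$ and $M$. We then optimise over all sparsity patterns and bound the effect of truncation on the Laplace approximation. Two case studies compare the optimal rate with the mixing rate of the chain and with Birkhoff's coefficient.

## 2 Methods

We first define the approximation problem and the quantity that governs it. All proofs are in Appendix A.1.

### 2.1 Hidden Markov models and sparse approximations

Consider a Markov chain on $N\ge2$ states with initial distribution $\delta$ and transition probability matrices (t.p.m.s) $\Gamma^{(2)},\dots,\Gamma^{(T)}$. Let $f_j^{(t)}>0$ be the $j$th state-dependent density evaluated at time $t$. Its argument may be a latent value $x_t$ or an observation $y_t$ given a latent field $x$, which are the two cases of Fischer (2026). Our upper bounds are deterministic, so they apply to every parameter, latent vector and data set.

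Let $\Gamma^{(1)}$ have all rows equal to $\delta$, let $\mathbf 1$ be the column of ones, and fix a probability row vector $\nu$. Put
$$
P_t=\operatorname{diag}\bigl(f_1^{(t)},\dots,f_N^{(t)}\bigr),\qquad A_t=\Gamma^{(t)}P_t,\qquad Z_{s,t}=\nu A_{s+1}\cdots A_t\mathbf 1 .
$$
The exact log-likelihood is $\ell=\log Z_{0,T}$. For $T=Bk$ with $B\ge3$, the banded forward algorithm returns
$$
\tilde\ell=\log Z_{0,2k}+\sum_{b=2}^{B-1}\log\frac{Z_{(b-1)k,\,(b+1)k}}{Z_{(b-1)k,\,bk}} .\tag{1}
$$

For fixed t.p.m.s, an *approximation* is any real function $F$ of the array $(f_j^{(t)})$. For $R\in(1,\infty]$, call an array *$R$-admissible* if $f_i^{(t)}/f_j^{(t)}\le R$ for all $i,j,t$, and define
$$
\operatorname{err}_R(F)=\sup_{R\text{-admissible arrays}}|\ell-F| .
$$
Densities in $[m,M]$ give $R=M/m$, while $R=\infty$ imposes no restriction.

We say that $F$ *decouples* two times $s\ne t$ if
$$
F_{++}-F_{+-}-F_{-+}+F_{--}=0\tag{2}
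$$
whenever the first sign selects between two values of $P_s$, the second selects between two values of $P_t$, and everything else is fixed. Otherwise $F$ *couples* them. For smooth $F$, decoupling means that the $(s,t)$ block of the Hessian vanishes identically. We call $F$ *block tridiagonal* if it decouples all times that lie in distinct, non-adjacent blocks $\{(b-1)k+1,\dots,bk\}$. The function $\tilde\ell$ has this property.

The chain is *uniformly ergodic* with constants $(l,\varepsilon)$ if every product of $l$ consecutive t.p.m.s has all entries at least $\varepsilon>0$.

### 2.2 Worst-case memory of the forward recursion

For a non-negative $2\times2$ matrix $X$, let
$$
Y(X)=\frac{\bigl|\sqrt{x_{11}x_{22}}-\sqrt{x_{12}x_{21}}\bigr|}{\sqrt{x_{11}x_{22}}+\sqrt{x_{12}x_{21}}},\qquad 0/0:=0 .
$$
This is the absolute value of the coefficient of colligation of Yule (1912). There are $n_0=\binom N2$ unordered pairs of distinct states. For a non-negative $N\times N$ matrix $A$ and pairs $e,e'$, let $A[e,e']$ be the submatrix with rows $e$ and columns $e'$, and set
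$$
Y_A(e,e')=Y(A[e,e']),\qquad \tau(A)=\max_{e,e'}Y_A(e,e').
$$
For positive $A$, the number $\tau(A)$ is Birkhoff's coefficient.

The states at times $1\le s<t$ are linked by
$$
K_{s,t}=\Gamma^{(s+1)}P_{s+1}\Gamma^{(s+2)}\cdots P_{t-1}\Gamma^{(t)} .
$$
Let $W_{s,t}(R)$ be the supremum of $\tau(K_{s,t})$ over $R$-admissible arrays. Our central identity, proved in Lemma 1, evaluates this supremum for unrestricted densities:
$$
W_{s,t}(\infty)=\max_{e_s,\dots,e_t}\ \prod_{u=s+1}^{t}Y_{\Gamma^{(u)}}(e_{u-1},e_u).\tag{3}
$$
Birkhoff's bound maximises each factor separately. In (3), each step must start from the pair at which the previous step ended.

For a homogeneous chain with t.p.m. $\Gamma$, the exponential rate of (3) is the maximum cycle mean
$$
\rho_*=\max_{1\le p\le n_0}\ \max_{e_0,\dots,e_p=e_0}\Bigl(\prod_{u=1}^pY_\Gamma(e_{u-1},e_u)\Bigr)^{1/p}\ \le\ \tau(\Gamma).\tag{4}
$$

### 2.3 Error of the banded forward algorithm

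Write $W_b(R)=W_{(b-1)k,\,bk+1}(R)$ for the memory across block $b$, and set $\operatorname{artanh}1=\infty$.

**Theorem 1 (Worst-case error for arbitrary densities).** *Let $\mathcal W=\sum_{b=2}^{B-1}\operatorname{artanh}W_b(\infty)$, with $W_b(\infty)$ given by (3).*

*(a) For arbitrary t.p.m.s and arbitrary positive densities, $|\ell-\tilde\ell|\le4\mathcal W$.*

*(b) If the chain is uniformly ergodic and $k>l$, every block tridiagonal $F$ satisfies $\operatorname{err}_\infty(F)\ge\mathcal W/2$.*

*(c) If the chain is homogeneous with $\Gamma^l>0$, and $k\ge\max(l+1,n_0-1)$, then*
$$
\tfrac12(B-2)\operatorname{artanh}\bigl(\rho_*^{\,k+1}\bigr)\le\operatorname{err}_\infty(\tilde\ell)\le4(B-2)\operatorname{artanh}\bigl(\rho_*^{\,k+2-n_0}\bigr).
$$
*Moreover, $\rho_*<1$ if and only if $\Gamma$ has no zero entry.*

For $0<\rho_*<1$, the error therefore has exact order $(T/k)\rho_*^k$. No choice of restart vector, and no other method with the same sparsity pattern, gains more than a factor of 8.

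If a transition is forbidden, the worst-case error is infinite, so some restriction on the densities is necessary. Bounded ratios suffice.

**Theorem 2 (Worst-case error for bounded density ratios).** *Let the chain be uniformly ergodic, let $1<R<\infty$, and put $\omega=\varepsilon R^{1-l}$. There are $c,C>0$ and $k_0$, depending only on $(R,l,\varepsilon)$, such that the following hold.*

*(a) For $k\ge l$,*
$$
\operatorname{err}_R(\tilde\ell)\le C\sum_{b=2}^{B-1}W_b(R)\le C\,\frac Tk\Bigl(\frac{1-\omega}{1+\omega}\Bigr)^{\lfloor(k+1)/l\rfloor}.
$$

*(b) For $k\ge k_0$, every block tridiagonal $F$ satisfies $\operatorname{err}_R(F)\ge c\sum_{b=2}^{B-1}W_b(R)$.*

*(c) For a homogeneous chain, $\rho_R=\lim_nW_{s,s+n}(R)^{1/n}$ exists, and $W_{s,s+n}(R)\ge\rho_R^n$ for all $n$. As $R\to\infty$, $\rho_R$ increases to $\rho_\infty:=\rho_*$.*

Part (a) gives Fischer's bound with $T/k$ in place of $T$, and part (b) shows that this factor is exact. By (c), no rate below $\rho_*$ is valid for all $m$ and $M$, even if the constant in front may depend on them.

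### 2.4 A sliding forward algorithm

The sparsity pattern itself can be improved. Some terms in (1) condition on $2k-1$ predecessors, yet the error is set by those that condition on only $k$. The classical fixed-lag approximation (Birch, 1962) treats all times alike. For $2\le w<T$, it reads
$$
\check\ell=\log Z_{0,w}+\sum_{t=w+1}^T\log\frac{Z_{t-w,\,t}}{Z_{t-w,\,t-1}},\tag{5}
$$
and it decouples all times at distance $w$ or more.

To evaluate (5), cut the series into blocks of length $w$ and store the prefix and suffix products of the $A_t$ within each block, as in the running-maximum algorithm of van Herk (1992). Every matrix product in (5) is a prefix, a suffix, or a suffix times a prefix. The total cost is thus $O(TN^3)$, whatever the value of $w$.

**Theorem 3 (Optimal sparsity).** *Let $R\in(1,\infty]$.*

*(a) For arbitrary t.p.m.s, $\operatorname{err}_R(\check\ell)\le4\sum_{t=w+1}^T\operatorname{artanh}W_{t-w,t}(R)$.*

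*(b) Let the chain be homogeneous and primitive with $0<\rho_R<1$. Fix a tolerance $\zeta>0$ and put $\Lambda_T=\log T/\log(1/\rho_R)$. Among all $F$ with $\operatorname{err}_R(F)\le\zeta$, the smallest number of coupled ordered pairs of times is*
$$
(2+o(1))\,T\Lambda_T\qquad(T\to\infty).
$$
*To leading order, it is attained by $\check\ell$ with $w=(1+o(1))\Lambda_T$. A block tridiagonal $F$ requires $k\ge(1-o(1))\Lambda_T$.*

For $w=2k$, the two algorithms have the same Hessian bandwidth. If $0<\rho_*<1$, the worst-case error then falls from order $(T/k)\rho_*^k$ to $O(T\rho_*^{2k})$. At equal tolerance, the sliding pattern is asymptotically one third smaller than the block tridiagonal pattern, which has about $3k$ blocks per row.

### 2.5 Effect on the Laplace approximation

Fix the model parameters and let the $A_t$ depend on $x\in\mathbb R^q$. Up to a constant, the negative joint log-likelihood is
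$$
g(x)=-\ell(x)+\tfrac12(x-\mu)^\top Q(x-\mu),
$$
where $Q$ is a precision matrix. Define $\tilde g$ in the same way from $\tilde\ell$. If the t.p.m.s do not depend on $x$, Theorem 1(a) is uniform over $\mathbb R^q$. The logarithms of the two marginal likelihoods $\int e^{-g}$ and $\int e^{-\tilde g}$ then differ by at most $4\mathcal W$.

In practice one uses a local minimiser $\hat x$ of $g$ with positive definite Hessian $H$, and computes
$$
\log\mathcal L^*=-g(\hat x)-\tfrac12\log\det H+\tfrac q2\log(2\pi).
$$
Let $\|\cdot\|$ denote the maximum norm of a vector and the maximum absolute row sum of a matrix.

**Theorem 4 (Derivatives, mode and Laplace approximation).** *Assume that $\|H^{-1}\|\le L$ and that the following hold on the cube $\|x-\hat x\|\le1$.*

*(i) $\tau(K_{s,t})\le C_0\rho^{t-s}$ for all $1\le s<t\le T$, where $C_0\ge1$ and $0<\rho<1$.*

*(ii) Each entry of $A_t$ either vanishes identically or has a $C^3$ logarithm whose partial derivatives of orders one to three are bounded by $L$.*

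*(iii) Each $A_t$ depends on at most $L$ coordinates of $x$, and each coordinate enters at most $L$ of the $A_t$.*

*Then there are $C$ and $k_0$, depending only on $(N,L,C_0,\rho)$, such that on this cube*
$$
\|\nabla(\ell-\tilde\ell)\|\le C\rho^k,\qquad\|\nabla^2(\ell-\tilde\ell)\|\le Ck\rho^k .
$$
*For $k\ge k_0$, the function $\tilde g$ has a local minimiser $\tilde x$ with positive definite Hessian. Together with its Laplace approximation $\tilde{\mathcal L}^*$, it satisfies*
$$
\|\tilde x-\hat x\|\le C\rho^k,\qquad|\log\tilde{\mathcal L}^*-\log\mathcal L^*|\le CT\rho^k .
$$

The first three bounds depend on neither $T$ nor $q$. Condition (i) holds with $\rho=\rho_*$ for a fixed homogeneous chain with $0<\rho_*<1$. It also holds, with some $\rho<1$, under the assumptions of Theorem 2.

### 2.6 Practical implementation

The maximum in (3) is found by a Viterbi recursion over pairs of states, at a cost of $O(N^4)$ per time point. Hence $4\mathcal W$ certifies a proposed bandwidth from the t.p.m.s alone. The algorithm of Karp (1978) gives $\rho_*$ in $O(N^6)$ operations. If the t.p.m.s range over a family, the upper bound in Theorem 1(c) remains valid when $Y_\Gamma$ in (4) is replaced by its entrywise supremum over that family.

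## 3 Case studies

### 3.1 Two-state models

For $N=2$ there is only one pair of states. With $\operatorname{logit}\gamma_{ij}^{(t)}=\eta_{ij}^{(t)}$ for $i\ne j$, as in the lion model of Fischer (2026), formula (3) becomes
$$
W_{s,t}(\infty)=\prod_{u=s+1}^t\Bigl|\tanh\frac{\eta_{12}^{(u)}+\eta_{21}^{(u)}}4\Bigr|.
$$
For $\eta_{12}=\eta_{21}=-2$ and $T=10^4$, Theorems 1 and 3 give the following bounds on the worst-case error.

| $k$ | Any block tridiagonal $F$: at least | Banded: at most | Sliding with $w=2k$: at most |
|---|---|---|---|
| 10 | $24.9$ | $200$ | $173$ |
| 25 | $0.16$ | $1.34$ | $0.049$ |
| 50 | $9.1\cdot10^{-5}$ | $7.4\cdot10^{-4}$ | $5.9\cdot10^{-8}$ |

The mixing rate of the chain is not a safe substitute for $\rho_*$. For $\gamma_{12}=0.01$ and $\gamma_{21}=0.5$, the second eigenvalue of $\Gamma$ is $0.49$, whereas $\rho_*\approx0.82$.

### 3.2 Three states with rare transitions

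The stellar flare model of Fischer (2026) forbids the transitions $1\to3$ and $2\to1$, so it falls under Theorem 2. Suppose instead that they are rare. Let the rows of $\Gamma$ be proportional to $(1,1,\xi)$, $(\xi,1,1)$ and $(1,1,1)$, with $0<\xi<1$. In the order $\{1,2\},\{1,3\},\{2,3\}$,
$$
Y_\Gamma=\begin{pmatrix}y_1&y_2&y_1\\0&y_1&y_1\\y_1&y_1&0\end{pmatrix},\qquad y_1=\frac{1-\sqrt\xi}{1+\sqrt\xi},\qquad y_2=\frac{1-\xi}{1+\xi}.
$$
Birkhoff's coefficient is $y_2$. The only simple cycle of positive weight through this entry has length three, so $\rho_*=(y_1^2y_2)^{1/3}$. Hence
$$
\frac{\log\rho_*}{\log\tau(\Gamma)}\sim\frac{2}{3\sqrt\xi}\qquad(\xi\to0).
$$
Birkhoff's bound thus overstates the required bandwidth by an unbounded factor, which is about 67 for $\xi=10^{-4}$.

## 4 Discussion

For unrestricted densities, the accuracy of sparse HMM likelihoods is governed by paths of pairs of states. This gives the optimal rate, shows that the banded forward algorithm is nearly optimal for its pattern, and identifies the best pattern to leading order.

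The results describe the worst case, and typical data can be much more favourable. Fischer, McClintock and Kristensen (2026) found $k=20$ adequate in simulations from a chain with $\rho_*=0.98$. If an unbounded field enters the t.p.m.s, Theorem 1(a) holds at every $x$, but $\mathcal W$ need not be bounded in $x$. Theorem 4 compares two Laplace approximations and does not address the error of the Laplace method itself. The lower bounds do not cover methods that introduce auxiliary variables.

We leave two questions open. We give no closed form for $\rho_R$ at finite $R$. For a plain band of width $w$, the bounds from Theorem 3(a) and Lemma 3 differ by a factor of order $w$.

## A Appendix

### A.1 Proofs

#### Notation

A *log cross-ratio* of a non-negative matrix $K$ is a number
$$
\log\frac{(uKv)(u'Kv')}{(uKv')(u'Kv)},
$$
where $u,u'$ are non-negative rows, $v,v'$ are non-negative columns, and all four products are positive. We write $\Delta(K)=4\operatorname{artanh}\tau(K)$ and $\alpha_s=\nu A_1\cdots A_s$.

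The coefficient $Y$ lies in $[0,1]$ and is invariant under positive scaling of rows and columns. For $0\le y<1$ and $\chi=\bigl(\frac{1+y}{1-y}\bigr)^2$,
$$
Y(X)\le y\iff x_{11}x_{22}\le\chi\,x_{12}x_{21}\ \text{ and }\ x_{12}x_{21}\le\chi\,x_{11}x_{22}.\tag{6}
$$
Finally, let
$$
\Sigma(y)=\frac12\begin{pmatrix}1+y&1-y\\1-y&1+y\end{pmatrix},\qquad|y|\le1 .
$$
This matrix has eigenvalues $1$ and $y$. It satisfies $Y(\Sigma(y))=|y|$ and $\Sigma(y)\Sigma(y')=\Sigma(yy')$.

#### Auxiliary results

Reduction to two dimensions is a known route to Birkhoff's theorem (Eveson and Nussbaum, 1995a). The next lemma keeps track of which two coordinates survive the reduction.

**Lemma 1 (Exact composition rule).** *For non-negative $N\times N$ matrices $A,A'$ and pairs $e,e''$,*
$$
\sup_DY_{ADA'}(e,e'')=\max_{e'}Y_A(e,e')\,Y_{A'}(e',e''),
$$
*where $D$ ranges over diagonal matrices with positive diagonal. In particular, $\tau(ADA')\le\tau(A)\tau(A')$, and (3) holds.*

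*Proof. Step 1: two states.* Put $\sigma(X)=\sqrt{x_{11}x_{22}}+\sqrt{x_{12}x_{21}}$. Then $Y(X)=0$ if $\det X=0$, and $Y(X)=|\det X|/\sigma(X)^2$ otherwise. For non-negative $2\times2$ matrices $X,X'$, the Cauchy–Schwarz inequality gives
$$
\sqrt{(XX')_{11}(XX')_{22}}\ge\sqrt{x_{11}x_{22}x'_{11}x'_{22}}+\sqrt{x_{12}x_{21}x'_{12}x'_{21}},
$$
$$
\sqrt{(XX')_{12}(XX')_{21}}\ge\sqrt{x_{11}x_{22}x'_{12}x'_{21}}+\sqrt{x_{12}x_{21}x'_{11}x'_{22}} .
$$
Adding these yields $\sigma(XX')\ge\sigma(X)\sigma(X')$. Hence $Y(XX')\le Y(X)Y(X')$.

*Step 2: upper bound.* Let $y$ be the right-hand side of the lemma. We may assume $y<1$ and take $\chi$ as in (6). For $d\in[0,\infty)^N$, let $X(d)=(A\operatorname{diag}(d)A')[e,e'']$, which is linear in $d$.

Suppose that $Y(X(d))>y$. After exchanging the columns if necessary, $x_{11}x_{22}>\chi x_{12}x_{21}$ at $d$. Hence there is $\lambda>0$ with
$$
x_{11}(d)-\lambda x_{12}(d)>0,\qquad\lambda x_{22}(d)-\chi x_{21}(d)>0 .
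$$
By Carathéodory's theorem for cones in $\mathbb R^2$, these two linear forms take the same values at some $d'\ge0$ supported in a single pair $e'$. Thus $x_{11}x_{22}>\chi x_{12}x_{21}$ also at $d'$, and $Y(X(d'))>y$. But
$$
X(d')=A[e,e']\operatorname{diag}(d'|_{e'})\,A'[e',e''],
$$
so Step 1 gives $Y(X(d'))\le y$, a contradiction.

*Step 3: attainment.* Every non-singular non-negative $2\times2$ matrix $X$ has positive diagonal scalings $UXV$ arbitrarily close to $\Sigma(\pm Y(X))$, the sign being that of $\det X$. If $X$ is positive, equality can be reached, because positive $2\times2$ matrices with equal odds ratio are scalings of each other. Otherwise, scale the two entries of its positive diagonal or antidiagonal to one and let any remaining non-zero entry tend to zero.

Assume $y>0$ and let $e'$ attain the maximum. Choose such scalings $UXV$ and $U'X'V'$ of $X=A[e,e']$ and $X'=A'[e',e'']$. Let $D$ equal $VU'$ on $e'$ and zero elsewhere. Then $U(ADA')[e,e'']V'=(UXV)(U'X'V')$ is arbitrarily close to $\Sigma(\pm y)$. Since $Y$ is continuous where $\sigma>0$, the zero diagonal entries of $D$ can be replaced by small positive ones. This proves the identity.

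Formula (3) follows by induction on $t-s$, taking the supremum over $P_{t-1}$ first. ∎

The next two estimates are standard, and we include their short proofs.

**Lemma 2 (Cross-ratios and bounded densities).**

*(a) Every log cross-ratio of $K$ has absolute value at most $\Delta(K)$.*

*(b) Under the assumptions of Theorem 2, the entries of $K_{s,s+l}$ are positive and differ by a factor of at most $1/\omega$. Moreover,*
$$
W_{s,t}(R)\le\Bigl(\frac{1-\omega}{1+\omega}\Bigr)^{\lfloor(t-s)/l\rfloor}.
$$

*Proof.* (a) Assume $\Delta(K)<\infty$. By (6), $K_{ii'}K_{jj'}\le e^{\Delta(K)}K_{ij'}K_{ji'}$ for all indices. Multiply by $u_iu'_jv_{i'}v'_{j'}$ and sum. Exchanging $v$ and $v'$ gives the other direction.

(b) Rescale each $P_t$ to have diagonal in $[1,R]$. The entries of $K_{s,s+l}$ then lie in $[\varepsilon,R^{l-1}]$, so (6) gives $\tau(K_{s,s+l})\le(1-\omega)/(1+\omega)$. Now use submultiplicativity. ∎

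Alternating sums are a classical obstruction to approximation by functions of fewer variables (Diliberto and Straus, 1951). We show that, for an HMM, the obstructions from separated intervals add up.

**Lemma 3 (Cost of decoupling).** *Let the chain be uniformly ergodic and $R\in(1,\infty]$. There are an integer $h\ge l$ and $c>0$, depending only on $(R,l,\varepsilon)$, with the following property. Suppose $F$ decouples $s_r$ and $t_r$ for $r=1,\dots,n$, where*
$$
t_0=1,\qquad t_{r-1}+h\le s_r<t_r,\qquad t_n+h\le T .
$$
*Then $\operatorname{err}_R(F)\ge c\sum_rW_{s_r,t_r}(R)$. For $R=\infty$ one can take $h=l$, and*
$$
\operatorname{err}_\infty(F)\ge\sum_r\operatorname{artanh}W_{s_r,t_r}(\infty).
$$

*Proof.* Fix admissible values of $P_t$ for $s_r<t<t_r$, and write $K_r=K_{s_r,t_r}$. Discard the intervals with $\tau(K_r)=0$ and renumber. Set $P_t=I$ outside the remaining intervals $[s_r,t_r]$. At each endpoint we allow two values of $P_t$, chosen below and labelled by a sign. Let $\nabla_r$ be the alternating sum (2) in the two signs of interval $r$.

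*Step 1: summation.* Let $\mathbb E_r$ be the expectation when the pairs of signs are independent, the first $r$ are uniform on $\{++,--\}$, and the others are uniform on $\{+-,-+\}$. Then $(\mathbb E_r-\mathbb E_{r-1})(\ell-F)$ is an average of values of $\frac12\nabla_r(\ell-F)=\frac12\nabla_r\ell$. The sum over $r$ telescopes and is at most $2\operatorname{err}_R(F)$. Therefore
$$
\operatorname{err}_R(F)\ge\frac14\sum_r\min\nabla_r\ell,\tag{7}
$$
where each minimum is over the signs of the other intervals.

With those signs fixed,
$$
e^\ell=\alpha\,G\,P_{s_r}K_rP_{t_r}\,G'\beta .
$$
Here $G$ and $G'$ are products of $h$ consecutive t.p.m.s, so their entries lie in $[\varepsilon,1]$. The other signs enter only through the non-negative, non-zero vectors $\alpha$ and $\beta$.

*Step 2: $R=\infty$.* Choose $i,j,i',j'$ with $(K_r)_{ii'}(K_r)_{jj'}>0$ and
$$
\log\frac{(K_r)_{ii'}(K_r)_{jj'}}{(K_r)_{ij'}(K_r)_{ji'}}=\Delta(K_r)\in(0,\infty].
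$$
Let the two values of $P_{s_r}$ tend to the coordinate projections on $i$ and $j$, and those of $P_{t_r}$ to the projections on $i'$ and $j'$. Within each of $\alpha G$ and $G'\beta$, the entries differ by a factor of at most $1/\varepsilon$. Hence $\nabla_r\ell\to\Delta(K_r)$ uniformly in $\alpha$ and $\beta$. By (7), $\operatorname{err}_\infty(F)\ge\sum_r\operatorname{artanh}\tau(K_r)$. Now take the supremum over the values inside the intervals.

*Step 3: $R<\infty$.* First replace $(\alpha,\beta)$ by $(\nu,\mathbf 1)$. Let $\pi$ be the probability distribution with $\pi_{ij}\propto(\nu G)_i(K_r)_{ij}$. By Lemma 2(b), within each of $\nu GK_r$ and $K_r\mathbf 1=K_rG'\mathbf 1$, the entries differ by a factor of at most $1/\omega$. The marginals of $\pi$ therefore satisfy
$$
\pi_{i\cdot}\ge\varepsilon\omega,\qquad\pi_{\cdot j}\ge\omega/N\ge\varepsilon\omega .
$$
The matrix with entries $\pi_{ij}/(\pi_{i\cdot}\pi_{\cdot j})$ is a scaling of $K_r$. By (6), one of its entries, say $(i,j)$, differs from one by at least $\tau(K_r)$.

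Let $P_{s_r}$ be either $I$ or $I$ with its $i$th diagonal entry replaced by $R$. Define $P_{t_r}$ in the same way using $j$. Up to its sign, the alternating sum is $\log(1+z)$, where
$$
z=\frac{(R-1)^2(\pi_{ij}-\pi_{i\cdot}\pi_{\cdot j})}{(1+(R-1)\pi_{i\cdot})(1+(R-1)\pi_{\cdot j})}.
$$
With $c_1=\frac12(1-1/R)^2\varepsilon^2\omega^2$, we have $|z|\ge2c_1\tau(K_r)$ and hence $|\log(1+z)|\ge c_1\tau(K_r)$. Label the two values of $P_{s_r}$ so that the alternating sum is positive. None of these choices depends on the other signs.

By Lemma 2(b), we can choose $h$ so that $\tau(G)$ and $\tau(G')$ are at most $c_1/64$. Restoring $\alpha$ changes the alternating sum by two log cross-ratios of the matrices $GP_{s_r}K_r$. Restoring $\beta$ changes it by two log cross-ratios of the matrices $K_rP_{t_r}G'$. By Lemmas 1 and 2(a), each of these four terms has absolute value at most
$$
4\operatorname{artanh}\bigl(c_1\tau(K_r)/64\bigr)\le c_1\tau(K_r)/8 .
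$$
Thus $\nabla_r\ell\ge c_1\tau(K_r)/2$ for all other signs. Insert this in (7) and take the supremum to obtain the claim with $c=c_1/8$. ∎

#### Proofs of Theorems 1–3

For $1\le s<t<t'\le T$, define
$$
E(s,t,t')=\log\frac{Z_{0,t'}\,Z_{s,t}}{Z_{0,t}\,Z_{s,t'}} .
$$
Since $\Gamma^{(t+1)}\mathbf 1=\mathbf 1$, this is the log cross-ratio of $K_{s,t+1}$ with
$$
u=\alpha_s,\qquad u'=\nu,\qquad v=P_{t+1}A_{t+2}\cdots A_{t'}\mathbf 1,\qquad v'=\mathbf 1 .
$$
For $R$-admissible arrays, Lemma 2(a) therefore gives
$$
|E(s,t,t')|\le4\operatorname{artanh}W_{s,t+1}(R).\tag{8}
$$
Telescoping $\log Z_{0,T}$ and subtracting (1) or (5) gives
$$
\ell-\tilde\ell=\sum_{b=2}^{B-1}E\bigl((b-1)k,\,bk,\,(b+1)k\bigr),\qquad\ell-\check\ell=\sum_{t=w+1}^TE(t-w,\,t-1,\,t).\tag{9}
$$

*Proof of Theorem 1.* Part (a) follows from (8) and (9).

For (b), $F$ decouples $(b-1)k$ and $bk+1$ for $2\le b\le B-1$. Intervals with $b$ of the same parity are at distance at least $k-1\ge l$ from each other and from the times $1$ and $T$. Apply Lemma 3 to the parity that contributes more to $\mathcal W$.

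For (c), consider the walks through pairs in (3). A walk with $n\ge n_0$ steps splits into simple cycles and a path of at most $n_0-1$ steps, and all weights are at most one. Conversely, take an optimal cycle of length $p$. The $p$ walks of $n$ steps along it, one from each starting point, have weights with product $\rho_*^{np}$. Hence
$$
\rho_*^{\,n}\le W_{s,s+n}(\infty)\le\rho_*^{\,n+1-n_0},\tag{10}
$$
and the displayed bounds follow with $n=k+1$.

If $\Gamma$ is positive, all weights are below one, so $\rho_*<1$. If $\Gamma$ has positive diagonal and $\gamma_{ij}=0$, the loop at $\{i,j\}$ has weight one.

It remains to treat $\gamma_{ii}=0$. Take a shortest closed path $i=i_0,i_1,\dots,i_p=i$ of possible transitions, read indices modulo $p\ge2$, and put $e_u=\{i_u,i_{u+1}\}$. The two products that define $Y_\Gamma(e_u,e_{u+1})$ are
$$
\gamma_{i_ui_{u+1}}\gamma_{i_{u+1}i_{u+2}}>0\qquad\text{and}\qquad\gamma_{i_ui_{u+2}}\gamma_{i_{u+1}i_{u+1}} .
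$$
The second product vanishes. Its last factor is zero if $i_{u+1}=i$, and otherwise its first factor is zero by minimality of $p$. So the pairs $e_u$ form a closed walk with all weights one, and $\rho_*=1$. ∎

*Proof of Theorem 2.* For $k\ge l$, Lemma 2(b) keeps $W_b(R)$ away from one. Part (a) then follows from (8), (9) and Lemma 2(b). Part (b) follows from Lemma 3 by the parity argument above, with $k_0=h+1$.

For (c), the sequence $W_{s,s+n}(R)$ is submultiplicative in $n$ by Lemma 1. By Fekete's lemma, its $n$th root converges to its infimum. The limit $\rho_R$ is non-decreasing in $R$ and is at most $\rho_*$ by (10).

To identify its limit, assume $\rho_*>0$ and take an optimal cycle $e_0,\dots,e_p=e_0$. Put $X_u=\Gamma[e_{u-1},e_u]$. As in Step 3 of Lemma 1, choose scalings $U_uX_uV_u$ close to $\Sigma(\pm Y(X_u))$. Let $D_u$ equal $V_uU_{u+1}$ on $e_u$ and zero elsewhere, with $U_{p+1}=U_1$, and put
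$$
\Pi=\Gamma D_1\cdots\Gamma D_p .
$$
The columns of $\Pi$ outside $e_0$ vanish, and $\Pi[e_0,e_0]$ is similar to $\prod_uU_uX_uV_u$. The non-zero eigenvalues of $\Pi$ are therefore close to $1$ and $\pm\rho_*^p$. By continuity, we can make all diagonal entries of the $D_u$ positive while the ratio $\varrho\le1$ of the two largest eigenvalue moduli of $\Pi$ stays arbitrarily close to $\rho_*^p$.

For a positive matrix, this ratio is at most $\tau$ (Hopf, 1963; Eveson and Nussbaum, 1995b). Since $\Gamma$ is primitive, $\Pi^n$ is positive for large $n$. If $R$ is large enough for the $D_u$ to be admissible, then
$$
W_{s,s+np}(R)\ge\tau(\Pi^n)\ge\varrho^n .
$$
Thus $\rho_R\ge\varrho^{1/p}$, which proves $\rho_R\uparrow\rho_*$. ∎

*Proof of Theorem 3.* Part (a) follows from (8) and (9).

For (b), fix $a\in(0,1)$. By Theorem 2(c) or (10), $W_{s,s+w}(R)=\rho_R^{\,w+o(w)}$. With $w=\lceil(1+a)\Lambda_T\rceil$, part (a) gives an error of at most $T^{-a+o(1)}$, while $\check\ell$ couples at most $2wT$ ordered pairs.

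Conversely, let $\operatorname{err}_R(F)\le\zeta$ and $d=\lfloor(1-a)\Lambda_T\rfloor$. Let $\mathcal M$ be the set of times $s$ that $F$ decouples from some $t\in(s,s+d]$. From $\mathcal M\cap(h,T-d-h]$, select points greedily at mutual distance at least $d+h$. This yields at least $(|\mathcal M|-d-2h)/(d+h)$ intervals to which Lemma 3 applies. Each contributes at least $c\rho_R^d\ge cT^{a-1}$, so
$$
|\mathcal M|=O(T^{1-a}\log T),\tag{11}
$$
uniformly in $F$. Hence $F$ couples at least
$$
2d\,(T-d-|\mathcal M|)=(2-2a-o(1))\,T\Lambda_T
$$
ordered pairs.

If $F$ is block tridiagonal with $k+1\le d$, then $|\mathcal M|\ge T/d-2$, which contradicts (11) for large $T$. Letting $a\downarrow0$ completes the proof. ∎

#### Proof of Theorem 4

Treat the logarithms of the positive entries of the $A_t$ as free variables. For a function $G$ of them, let $\mathcal D_{t_1,\dots,t_r}G$ be the largest absolute value of an $r$th partial derivative whose $i$th variable belongs to $A_{t_i}$. Constants $C$ may change from line to line.

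**Lemma 4 (Derivatives of the error).** *Let $r\ge1$. At any point where condition (i) of Theorem 4 holds,*
$$
\mathcal D_{t_1,\dots,t_r}(\ell-\tilde\ell)\le C\rho^k,\qquad\sum_{t_2,\dots,t_r}\mathcal D_{t_1,\dots,t_r}(\ell-\tilde\ell)\le Ck^{r-1}\rho^k,\qquad\sum_{t_2,\dots,t_r}\mathcal D_{t_1,\dots,t_r}\ell\le C,
$$
*with $C$ depending only on $(r,C_0,\rho)$.*

*Proof. Step 1: a single cross-ratio.* We claim that
$$
\mathcal D_{t_1,\dots,t_r}E(s,t,t')\le C\rho^{t-s}.\tag{12}
$$
Multiply the $r'\le r$ distinct entries involved by factors $z_1,\dots,z_{r'}\in[1,2]$. Divide each of the four terms $Z$ in $E$ by its value at $z=\mathbf 1$. This gives polynomials $p_1,\dots,p_4$ that are affine in each $z_i$, have non-negative coefficients summing to one, and satisfy
$$
E(z)-E(\mathbf 1)=\log\frac{p_1p_2}{p_3p_4}=\log\Bigl(1+\frac{\Phi}{p_3p_4}\Bigr),\qquad\Phi=p_1p_2-p_3p_4 .
$$
In particular, all derivatives of orders $1,\dots,r$ at $\mathbf 1$ are bounded by a constant. This proves (12) when $C_0^{r+1}\rho^{t-s-r}>1/2$.

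Otherwise, note that $E(z)$ is a log cross-ratio of the modified product $A_{s+1}\cdots A_t$. Splitting this product at the at most $r$ modified factors, Lemma 1 and condition (i) bound its coefficient $\tau$ by $C_0^{r+1}\rho^{t-s-r}\le1/2$. Lemma 2(a) gives $|E(z)|\le C\rho^{t-s}$, and hence $|\Phi|\le C\rho^{t-s}$, throughout $[1,2]^{r'}$.

The polynomial $\Phi$ has degree at most two in each variable. By equivalence of norms on this finite-dimensional space, its derivatives at $\mathbf 1$ are also at most $C\rho^{t-s}$. Since $\Phi(\mathbf 1)=0$, the chain rule gives (12).

*Step 2: summation.* Let $E_b$ be the $b$th term of $\ell-\tilde\ell$ in (9), and put $s=\min_it_i$. The derivative of $E_b$ vanishes unless all $t_i\le(b+1)k$. If $s\le(b-1)k$, then $E_b-E(s,bk,(b+1)k)$ does not depend on $A_s$, so these two functions have the same derivative. In all cases, (12) yields
$$
\mathcal D_{t_1,\dots,t_r}E_b\le C\rho^n,\qquad n=\max(k,\,bk-s).
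$$
For fixed times, at most three contributing values of $b$ have $n=k$, and the others have distinct values $n>k$. This proves the first bound.

For the second, fix $t_1$ and $n\ge k$. All times lie in $[bk-n,(b+1)k]$. This leaves at most $3n/k$ choices of $b$, and for each of them at most $(3n)^{r-1}$ choices of $t_2,\dots,t_r$. The sum is thus at most
$$
Ck^{-1}\sum_{n\ge k}n^r\rho^n\le Ck^{r-1}\rho^k .
$$
The third bound follows from the second with $k=1$. In that case $\tilde\ell$ is a sum of terms with bounded derivatives, one for each pair of consecutive times. ∎

*Proof of Theorem 4.* Apply the chain rule to Lemma 4 with $r\le3$, using (ii) and (iii). This gives the stated bounds on the gradient and the Hessian. It also gives, on the cube,
$$
\max_{i,j}\bigl|\partial_{x_i}\partial_{x_j}(\ell-\tilde\ell)\bigr|\le C\rho^k,\qquad\|\nabla^2g(x)-H\|\le C\|x-\hat x\|.\tag{13}
$$

Choose $r_0\le1$ and $k_0$ so that, for $k\ge k_0$, both $\nabla^2g$ and $\nabla^2\tilde g$ are within $1/(2L)$ of $H$ on $\mathcal X_0=\{x:\|x-\hat x\|\le r_0\}$. By the Neumann series, every symmetric matrix this close to $H$ has an inverse of norm at most $2L$. These matrices form a convex set containing $H$, so they are all positive definite. Hence $g$ and $\tilde g$ are strictly convex on $\mathcal X_0$.

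The map $x\mapsto x-H^{-1}\nabla\tilde g(x)$ has Lipschitz constant at most $1/2$ on $\mathcal X_0$, and it moves $\hat x$ by at most $C\rho^k$. After increasing $k_0$, it maps $\mathcal X_0$ into itself and has an interior fixed point $\tilde x$ with $\|\tilde x-\hat x\|\le C\rho^k$.

The points $\hat x$ and $\tilde x$ minimise $g$ and $\tilde g$ over $\mathcal X_0$. Increase $k_0$ again so that $C_0\rho^{k_0}\le1/2$. Then (9), Lemma 2(a) and (i) give
$$
|\tilde g(\tilde x)-g(\hat x)|\le\sup_{\mathcal X_0}|\ell-\tilde\ell|\le CB\rho^k .
$$

Finally, put $J=\nabla^2\tilde g(\tilde x)-H$. By (13), its entries have absolute value at most $C\rho^k$. The matrix $Q$ cancels in $J$, so by (iii) at most $LT$ columns of $J$ are non-zero. Therefore
$$
\bigl|\log\det(H+J)-\log\det H\bigr|=\Bigl|\int_0^1\operatorname{tr}\bigl((H+uJ)^{-1}J\bigr)\,du\Bigr|\le LT\cdot2L\cdot C\rho^k .
$$
The last two displays give the bound on the Laplace approximation. ∎

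#### Remarks on the assumptions

*Remark 1 (The worst case occurs in one fixed model).* Let $x_t\in\mathbb R^N$, and let the $j$th state-dependent distribution be normal with identity covariance and the $j$th unit vector as its mean. Then $f_j^{(t)}$ equals $e^{x_{t,j}}$ times a factor common to all states. Such factors cancel in (9) and in the alternating sums of Lemma 3. All lower bounds therefore hold for functions of $x$ in this Gaussian HMM. For finite $R$, it suffices to take $x_t\in[0,\log R]^N$, where the compactness and boundedness assumptions of Fischer (2026) are satisfied.

*Remark 2 (Position of the restart).* Equation (1) follows the displayed definition in Fischer (2026), where the restart vector precedes the first transition of a block. If it is inserted after that transition, the upper bounds in Theorems 1(a) and 2(a) hold with $W_{(b-1)k+1,\,bk+1}$ in place of $W_b$, and with $k$ in place of $k+1$ in the exponent. The lower bounds and the rate $\rho_*$ are unchanged.
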